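\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\clos}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\val}{val}

\title{The Rank of Project-then-Lift Closures\\ for Sparse Nonconvex QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the project-then-lift approach of Xu and Pokutta can be pushed for bounded nonconvex quadratically constrained quadratic programs (QCQPs) whose objective is a separate linear variable. We consider an idealized closure that uses only the products present in the formulation. For every affine map with $p$ rows, it convexifies the intersection of the projected relaxation with the joint range of the $p$ associated quadratics. For $p=3$, it implies all joint-range and secant mixed-joint-range inequalities derived from the relaxation. We determine its worst-case rank, up to two rounds, for every $p$ and every sparsity pattern. Let $s$ be the number of squares in the pattern, and let $d_0$ count the products with no squared factor together with their factors. If $p\le d_0$, the rank can be infinite, and any prescribed number of rounds can close an arbitrarily small fraction of the gap. For bilinear programs in which every variable except the objective occurs in a product, this covers every $p$ below the dimension of the extended formulation. If $p>\max\{2,d_0\}$, then $\lceil s/(p-2)\rceil+2$ rounds always give the convex hull, whereas fewer than $\lceil s/(p-2)\rceil$ rounds can close almost nothing. In particular, three rows terminate on all instances of a pattern exactly when every product has a squared factor.
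\end{abstract}

\noindent\textbf{MSC (2020):} Primary 90C20; Secondary 90C26, 90C57

\section{Introduction}\label{sec:intro}

Nonconvex quadratically constrained quadratic programs (QCQPs) are usually solved by strengthening a convex relaxation over several rounds of cutting planes. After the objective is moved into the constraints, a QCQP reads
\begin{equation}\label{eq:qcqp}
 \max_{x\in\bR^n,\ h\in\bR}\ h
 \quad\text{s.t.}\quad x^\top Q_lx+q_l^\top x+c_lh\le r_l,\quad l=1,\dots,m.
\end{equation}
Let the \emph{pattern} $\cE\ne\varnothing$ index the products $x_ix_j$ that receive a variable $X_{ij}$, where $i=j$ is allowed. Put $d\doteq n+|\cE|$, write $y=(x,X)\in\bR^d$, and define
\[
 \varphi(x)\doteq\bigl(x,(xx^\top)_{\cE}\bigr),\qquad
 \cV\doteq\varphi(\bR^n),\qquad \cS\doteq\cV\times\bR .
\]
The extended formulation of \eqref{eq:qcqp} is
\begin{equation}\label{eq:extended}
 \max\{h:(y,h)\in P\cap\cS\},
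\end{equation}
where $P\subseteq\bR^{d+1}$ is given by the linearized constraints. We assume that $P$ is bounded. Conversely, every polytope $P\subseteq\bR^{d+1}$ defines such a QCQP.

Xu and Pokutta \cite{XP} generate cuts for \eqref{eq:extended} by a project-then-lift approach. An affine map $\cA$ sends $P$ into a low-dimensional simplicial cone and sends $\cS$ onto the joint range of a few quadratic functions. Inequalities valid for the intersection of these two sets are then pulled back through $\cA$. Two rows give their \emph{joint-range inequalities}, and additional slack rows give their \emph{secant mixed-joint-range inequalities}. The approach has two attractions: the nonconvex geometry is handled in low dimension, and no product outside $\cE$ is introduced. Similar aims motivate the two-dimensional projections for bilinear terms in \cite{MSG} and the sparse cuts for the semidefinite cone in \cite{GJLLL}.

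Several general procedures converge to a convex hull in the limit. Examples are the successive convex relaxations of Kojima and Tun\c{c}el \cite{KT} and the oracle-based cuts of Bienstock, Chen, and Mu\~noz \cite{BCM}; see \cite{RM} for bilinear sets. Finite convergence is known for the dense formulation. Saxena, Bonami, and Lee \cite{SBL} obtain the convex hull from Shor's relaxation \cite{Shor} by convexifying $n$ reverse convex constraints one after another, in the manner of Balas's theorem on facial disjunctions \cite{Balas}. On the negative side, Dey, Han, and Wang \cite{DHW} show that convexifying all aggregations of two bilinear equations once need not give the convex hull. We are not aware of earlier lower bounds for iterated cuts from arbitrary joint ranges.

We ask what the approach of \cite{XP} can achieve when the joint range and the pattern are kept and its other restrictions are removed. We allow $p$ rows, use all affine maps at once, replace the simplicial cone by the exact image $\cA(P)$, and iterate. We call one such round the \emph{$p$-row closure}.

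The answer depends on two parameters of the pattern. Let $W\doteq\{i:\{i,i\}\in\cE\}$ index the \emph{squared} variables. A product is \emph{uncovered} if neither factor is squared. Let $\cE_0$ be the set of uncovered products and $V_0$ the set of their factors. Define
\begin{equation}\label{eq:rho}
 s\doteq|W|,\qquad d_0\doteq|V_0|+|\cE_0|,\qquad
 \rho\doteq\begin{cases}\infty,&p\le\max\{2,d_0\},\\
 \lceil s/(p-2)\rceil,&p>\max\{2,d_0\}.\end{cases}
\end{equation}
We prove that the worst-case number of rounds needed to reach $\conv(P\cap\cS)$ lies between $\rho$ and $\rho+2$. Moreover, for every $k<\rho$, there are instances on which $k$ rounds close an arbitrarily small fraction of the gap.

This classification has three main consequences. First, sparsity and low dimension cannot both be kept for bilinear programs. If $s=0$ and every $x_i$ occurs in a product, then $d_0=d$, so dropping even one of the $d+1$ dimensions rules out finite convergence in the worst case. For connected patterns, an explicit instance with small integer data shows this. A single product already defeats all inequalities of \cite{XP}, with any number of mixed terms. Second, when all factors are squared, $p\ge3$, and one starts inside Shor's relaxation, the worst-case rank is exactly $\lceil s/(p-2)\rceil$. Thus arbitrary joint ranges of $p$ quadratics are, in the worst case, no faster than sequential convexification with $p-2$ variables per step. Third, we identify the squares that must be added to make three rows terminate on all instances: they must form a vertex cover of the uncovered products. Our lower bounds apply to every implementation that derives its base inequalities from the current relaxation. Our upper bounds concern the idealized closure only.

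The remaining sections are arranged as follows. Section~\ref{sec:milp} recalls the mixed-integer example behind our lower bounds. Section~\ref{sec:closure} defines the closure. Section~\ref{sec:uncovered} treats uncovered products, and Section~\ref{sec:squares} treats squares. Section~\ref{sec:summary} assembles the classification. Appendix~\ref{app:range} proves a lemma on joint ranges of several quadratics.

\section{Mixed-Integer Prototypes}\label{sec:milp}

The inequalities of \cite{XP} are modeled on mixed-integer rounding inequalities, whose closure is the split closure \cite{NW}. Our lower bounds are modeled on the classical obstruction for that closure. No later proof depends on this section.

\begin{lemma}[\cite{CKS}]\label{lem:cks}
Let $P\doteq\{(x_1,x_2,h):x_1\ge h,\ x_2\ge h,\ x_1+x_2+2h\le2,\ h\ge0\}$. The inequality $h\le0$ holds on $P\cap(\bZ^2\times\bR)$, but it is not valid for any finite iterate of the split closure of $P$.
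\end{lemma}

\begin{remark}[The pyramid argument]
Here $P$ is a pyramid. Its base is spanned by feasible points and has no feasible point in its relative interior. Every split leaves a point at positive height, and convex combinations of that point with the base restore a lower pyramid. Li and Richard \cite{LR} and Dash and G\"unl\"uk \cite{DG} extend the example to cuts that use several splits at once. Del Pia and Weismantel \cite{DW} explain the role of such bases in general. We borrow the pyramid argument. What must be supplied for a QCQP is a base that works against every real projection, in a prescribed pattern and without a lattice.
\end{remark}

\section{Project-then-Lift Closures}\label{sec:closure}

For an affine map $\cA:\bR^{d+1}\to\bR^p$, the image $\cA(\cS)$ is the joint range of $p$ quadratic functions of $(x,h)$ with products in $\cE$. The \emph{$p$-row closure} of a compact convex set $P\subseteq\bR^{d+1}$ is
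\begin{equation}\label{eq:closure}
 \cL_p(P)\doteq\bigcap_{\cA}\ \cA^{-1}\Bigl(\clos\conv\bigl(\cA(P)\cap\cA(\cS)\bigr)\Bigr),
\end{equation}
where $\cA$ ranges over all such maps. We write $\cL_p^k$ for $k$ rounds. The \emph{rank} of $P$ is the least $k\ge0$ with $\cL_p^k(P)=\conv(P\cap\cS)$, and it is infinite if there is none. For $Z\subseteq\bR^{d+1}$, let $\val(Z)\doteq\sup\{h:(y,h)\in Z\}$.

\begin{lemma}[Basic properties]\label{lem:basic}
The set $\cL_p(P)$ is compact and convex, and $P\cap\cS\subseteq\cL_p(P)\subseteq P$. It grows with $P$ and shrinks with $p$. If $\cA$ has at most $p-1$ rows, then
\begin{equation}\label{eq:extra-row}
 \cL_p(P)\subseteq\clos\conv\{z\in P:\cA(z)\in\cA(\cS)\}.
\end{equation}
\end{lemma}
\begin{proof}
Appending zero rows shows that \eqref{eq:closure} also accounts for maps with fewer than $p$ rows. Let $\ell$ be an affine function that is nonnegative on the right-hand side of \eqref{eq:extra-row}, and put $\cA'\doteq(\cA,\ell)$. Every point of $\cA'(P)\cap\cA'(\cS)$ equals $\cA'(z)$ for some $z\in P$ with $\cA(z)\in\cA(\cS)$, so its last coordinate is nonnegative. Hence $\ell\ge0$ on $\cL_p(P)$, which proves \eqref{eq:extra-row}. The map with no rows gives $\cL_p(P)\subseteq P$. The other statements follow directly from \eqref{eq:closure}.
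\end{proof}

\begin{remark}[Joint-range inequalities as three-row cuts]\label{rem:xp}
Suppose that the base inequalities and mixed slacks of \cite{XP} are valid for $P$. Their cone then contains the image of $P$, so every joint-range inequality holds on $\cL_2(P)$. A secant mixed-joint-range inequality, with any number of mixed terms, holds at every point of $P$ whose two core coordinates lie in the core joint range. By \eqref{eq:extra-row}, it holds on $\cL_3(P)$.
\end{remark}

All lower bounds use the following protection lemma, a device that goes back to \cite{CCH,CKS}. For a compact set $T\subseteq\bR^n$, put $B(T)\doteq\conv\varphi(T)$.

\begin{lemma}[Protection]\label{lem:protect}
Let $B=B(T)$, let $G,G'\subseteq B$, and let $\gamma\in(0,1)$. Assume that for every $y'\in G'$ and every linear subspace $\cN\subseteq\bR^d$ of codimension at most $p-1$, there is a point
\begin{equation}\label{eq:protect}
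 y\in G\cap(\cV+\cN)\quad\text{with}\quad y'\in\gamma y+(1-\gamma)B.
\end{equation}
If $P$ contains $B\times\{0\}$ and $G\times\{\bar h\}$, then $\cL_p(P)$ contains $B\times\{0\}$ and $G'\times\{\gamma\bar h\}$.
\end{lemma}
\begin{proof}
Constant terms do not affect \eqref{eq:closure}, so let $\cA(y,h)=Ay+ha$. Put $H\doteq\conv(\cA(P)\cap\cA(\cS))$. Since $\varphi(T)\times\{0\}\subseteq P\cap\cS$, we have $\cA(B\times\{0\})\subseteq H$. Let $y'\in G'$. If $a=0$, then $\cA(y',\gamma\bar h)=\cA(y',0)\in H$.

If $a\ne0$, the subspace $\cN\doteq\{u:Au\in\bR a\}$ has codimension at most $p-1$. Take $y$ as in \eqref{eq:protect}, and write $y=v+u$ with $v\in\cV$ and $Au=ca$. Then
\[
 \cA(y,\bar h)=\cA(v,\bar h+c)\in\cA(P)\cap\cA(\cS).
\]
The point $(y',\gamma\bar h)$ is a convex combination of $(y,\bar h)$ and a point of $B\times\{0\}$, so its image lies in $H$.
\end{proof}

\section{Uncovered Products and Infinite Rank}\label{sec:uncovered}

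In this section, $p\le d_0$. We set all variables outside $V_0$ to zero. A product in $\cE$ with both factors in $V_0$ is uncovered, so $\varphi$ maps $\bR^{V_0}$ into the coordinate subspace $\bR^{d_0}\subseteq\bR^d$ indexed by $V_0$ and $\cE_0$. Its image is $\cV_0\doteq\cV\cap\bR^{d_0}$. Interiors are taken in $\bR^{d_0}$. We regard $(V_0,\cE_0)$ as a graph; it has no loops and no isolated vertices.

\subsection{Blocking Sets}

We call $D\subseteq\bR^{d_0}$ \emph{blocking} if it meets $\cV_0+\bR w$ for every nonzero $w\in\bR^{d_0}$. A subspace $\cN\subseteq\bR^d$ of codimension at most $p-1<d_0$ contains such a vector $w$. Hence a blocking set meets $\cV+\cN$ for every $\cN$ in Lemma~\ref{lem:protect}.

\begin{lemma}\label{lem:compact}
Every open convex blocking set $O$ contains a blocking polytope.
\end{lemma}
\begin{proof}
For a unit vector $w$, choose $v\in\cV_0$ and $t\in\bR$ with $v+tw\in O$, and choose a closed cube in $O$ centered at this point. The cube contains $v+tw'$ for all $w'$ near $w$. By compactness of the sphere, finitely many cubes serve all directions. Take their convex hull.
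\end{proof}

\begin{lemma}[Infinite-rank criterion]\label{lem:criterion}
Let $T\subseteq\bR^{V_0}$ be compact, and assume that the interior of $B=B(T)$ is blocking. If $P$ contains $B\times\{0\}$ and a point $(y^0,h^0)$ with $y^0\in B$ and $h^0>0$, then $\val(\cL_p^k(P))>0$ for every $k$.
\end{lemma}
\begin{proof}
Take a blocking polytope $D\subseteq\inter(B)$. Since $D$ is compact and $B$ is bounded, there is $\gamma\in(0,1)$ with $D\subseteq\gamma y+(1-\gamma)B$ for all $y\in B$. In particular, $D\times\{\gamma h^0\}\subseteq P$. Lemma~\ref{lem:protect} with $G=G'=D$ gives $D\times\{\gamma^{k+1}h^0\}\subseteq\cL_p^k(P)$ by induction.
\end{proof}

\subsection{An Explicit Bilinear Program}

Assume in this subsection that $\cE$ is a connected graph on $\{1,\dots,n\}$ without loops, so that $d_0=d$. Let $N\doteq3|\cE|$. Form a list $(i_1,j_1),\dots,(i_N,j_N)$ in which each edge $\{i,j\}$ contributes the three consecutive entries $(i,j),(i,j),(j,i)$. Consider
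\begin{equation}\label{eq:explicit}
\begin{aligned}
 \max\quad&h\\
 \text{s.t.}\quad&(x_u-l)(x_v-l)\ge h,&&\{u,v\}\in\cE,\ \ l=0,\dots,N,\\
 &g_l(x)\doteq(x_{i_l}-l)(x_{j_l}-l+1)\ge h,&&l=1,\dots,N,\\
 &x\in[0,N]^n,\quad h\ge0.
\end{aligned}
\end{equation}
Let $P$ be its linearization, with the bounds $0\le X_{uv}\le N^2$.

\begin{theorem}[Explicit instance]\label{thm:explicit}
The optimal value of \eqref{eq:explicit} is zero, but $\val(\cL_p^k(P))>0$ for all $p\le d$ and all $k$.
\end{theorem}
\begin{proof}
Suppose that a feasible point has $h>0$. By the first constraints, no coordinate of $x$ is an integer, and adjacent coordinates have the same integer part. Connectivity gives $x\in(l-1,l)^n$ for some $l$. Then $g_l(x)<0$, a contradiction.

Let $T_l\doteq\{x\in[l-1,l]^n:g_l(x)=0\}$, which is a union of two facets of a cube. Put $T\doteq\bigcup_lT_l$ and $B\doteq B(T)$. On $T_l$, the two factors of every quadratic constraint other than $g_l$ are both nonnegative or both nonpositive. Hence $B\times\{0\}\subseteq P$, and the optimal value is zero. A quadratic that vanishes on $T_1$ vanishes on two distinct hyperplanes and is a scalar multiple of $g_1$. Since $g_1>0$ on $T_3$, no nonzero quadratic vanishes on $T$. Thus $B$ has an interior point $y^0$. The linearized left-hand sides in \eqref{eq:explicit} are positive at $y^0$, so $(y^0,h^0)\in P$ for some $h^0>0$. By Lemma~\ref{lem:criterion}, it remains to show that $\inter(B)$ is blocking.

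If the entries of the edge $\{i,j\}$ have indices $l,l+1,l+2$, then the linearizations of $g_l,g_{l+1},g_{l+2}$ have linear parts
\[
 X_{ij}-(l-1)x_i-lx_j,\quad X_{ij}-lx_i-(l+1)x_j,\quad X_{ij}-(l+2)x_i-(l+1)x_j.
\]
These span $X_{ij},x_i,x_j$. Given $w\ne0$, we can therefore choose $l$ such that the linear part of $g_l$ is nonzero at $w$. After replacing $w$ by $-w$ if necessary, it is positive. Write $(i,j)=(i_l,j_l)$. Define $c\in T_l$ by $c_i=l$, $c_j=l-1$, and $c_u=l-\frac12$ otherwise. The translation $x\mapsto x-c$ induces an affine bijection of $\bR^d$ that preserves $\cV$. In the new coordinates, $0\in B$ and $g_l=X_{ij}$, so $w_{ij}>0$ and $y^0_{ij}>0$.

Every other edge $\{u,v\}$ has an endpoint $u\notin\{i,j\}$. The translated set $T_l$ contains $\pm\frac12e_u-\frac12e_v$ if $v=i$, and $\pm\frac12e_u+\frac12e_v$ otherwise. Hence $B$ contains points with $X$-parts $\frac14e_{uv}$ and $-\frac14e_{uv}$. Some convex combination $y^*$ of these points and $y^0$, with positive weight on $y^0$, has as its $X$-part a positive multiple of the $X$-part of $w$. Rescale $w$ so that $y^*-w=(\xi,0)$. Since $y^*\in\inter(B)$ and $0\in B$, for small $t>0$ we obtain
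\[
 \varphi(t\xi)+tw=t\Bigl(y^*+t\bigl(0,(\xi\xi^\top)_{\cE}\bigr)\Bigr)\in\inter(B).\qedhere
\]
\end{proof}

\begin{remark}[One product suffices]
For $\cE=\{\{1,2\}\}$, program \eqref{eq:explicit} has seven quadratic constraints, and $d=3$. By Remark~\ref{rem:xp}, no finite number of rounds of joint-range and secant mixed-joint-range inequalities in this pattern proves $h\le0$.
\end{remark}

\subsection{Stacks of Monotone Sets}

Theorem~\ref{thm:explicit} leaves open whether a bounded number of rounds always closes a fixed fraction of the gap. To exclude this, we need the factor $\gamma$ in Lemma~\ref{lem:protect} to be close to one. We return to an arbitrary graph $(V_0,\cE_0)$ and build a base from pieces of rapidly increasing size.

A nonempty finite set $T\subseteq\bR^{V_0}_{>0}$ is \emph{monotone} if there is an edge $\{i,j\}\in\cE_0$ with $(z_i-z_i')(z_j-z_j')\ge0$ for all $z,z'\in T$. A \emph{stack} is a finite union of monotone sets $T_1,T_2,\dots$ such that, for some $\Lambda\ge1$ and $a_l>0$,
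\[
 T_l\subseteq[a_l,\Lambda a_l]^{V_0}\qquad\text{and}\qquad a_{l+1}>\Lambda^2a_l .
\]
Any finite list of monotone sets becomes a stack if each set is multiplied by a scalar that is sufficiently large compared with the preceding scalars. For one monotone set, the next lemma is essentially Chebyshev's sum inequality. Compare also the description of quadratic-free sets by nonexpansive maps in \cite{MPS}.

\begin{lemma}[Stacks give free sets]\label{lem:free}
If $T$ is a stack, then $\inter(B(T))\cap\cV_0=\varnothing$.
\end{lemma}
\begin{proof}
Let $\varphi(x)\in B(T)$, and put $I_l\doteq[a_l,\Lambda a_l]$. Suppose that some $x_u$ lies in no interval $I_l$, and let $v$ be a neighbor of $u$. The function $z\mapsto(z_u-x_u)(z_v-x_u)$ is affine in $\varphi(z)$, is positive on $T$, and vanishes at $x$. This is impossible. Next, the inequalities $z_u\le\Lambda z_v$ hold on $T$ for all $u,v\in V_0$, so they hold at $x$. Since $a_{l+1}>\Lambda^2a_l$, all coordinates of $x$ lie in the same interval $I_l$.

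Let $\{i,j\}$ be an edge on which $T_l$ is monotone, and define
\[
 \beta\doteq\max\bigl(\{a_l\}\cup\{z_j:z\in T_l,\ z_i<x_i\}\bigr)\in I_l .
\]
By monotonicity, $(z_i-x_i)(z_j-\beta)\ge0$ for $z\in T_l$. On the earlier sets both factors are negative, and on the later sets both are positive. The linearization of this product is thus a nonconstant affine function that is nonnegative on $B(T)$ and vanishes at $\varphi(x)$. Hence $\varphi(x)\notin\inter(B(T))$.
\end{proof}

For an ordered edge $(i,j)$ and $b>0$, define the open polyhedron
\[
 O_{ij}(b)\doteq\{(x,X)\in\bR^{d_0}_{>0}:x_i<b,\ X_{ij}>bx_j\}.
\]

\begin{lemma}[Large monotone simplices]\label{lem:simplex}
Every compact subset of $O_{ij}(b)$ is contained in $\inter(B(T))$ for some monotone set $T$.
\end{lemma}
\begin{proof}
For $t\ge\max\{1,b\}$, consider the $d_0$ points $z^\alpha$ and scalars $c_\alpha$ in the following table. Here $u,v\notin\{i,j\}$, and the last three lines range over the edges of the indicated form.
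\[
\begin{array}{lll}
\toprule
 z^\alpha&c_\alpha&\lim_{t\to\infty}\varphi(z^\alpha)/c_\alpha\\
\midrule
 be_i&1&(be_i,\,0)\\
 be_i+te_j&t&(e_j,\,be_{ij})\\
 te_v&t&(e_v,\,0)\\
 t(e_i+e_j)&t^2&(0,\,e_{ij})\\
 t(e_u+e_v)&t^2&(0,\,e_{uv})\\
 be_i+t(e_j+e_v)&t^2&(0,\,e_{jv})\\
 te_j+t^2(e_i+e_v)\qquad&t^4\qquad&(0,\,e_{iv})\\
\bottomrule
\end{array}
\]
The limits form a basis of $\bR^{d_0}$. In this basis, $O_{ij}(b)$ consists of the points whose coordinates are all positive and whose first coordinate is less than one. For large $t$, the vectors $\varphi(z^\alpha)/c_\alpha$ also form a basis. The coordinates $\beta_\alpha$ in that basis converge, uniformly on the given compact set, to the coordinates in the limit basis. For large $t$, we therefore have $\beta_\alpha>0$ and $\sum_\alpha\beta_\alpha/c_\alpha<1$ on the compact set. It thus lies in the interior of the simplex with vertices $\varphi(0)=0$ and $\varphi(z^\alpha)$.

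The $(i,j)$-coordinates of $0$ and of the points $z^\alpha$ belong to the chain
\[
 (0,0)\le(b,0)\le(b,t)\le(t,t)\le(t^2,t).
\]
Add a small positive multiple of the all-ones vector $\mathbf 1$ to each of these $d_0+1$ points. The result is a monotone set, and the compact set remains in the interior of the simplex.
\end{proof}

The main step is to find a free set that stays blocking when it is contracted toward the origin by an arbitrarily small factor.

\begin{lemma}[Blocking after contraction]\label{lem:block}
For every $\eta\in(0,1)$, there are a stack $T^*$ and a polytope $D\subseteq\inter(B(T^*))$ such that $\eta D$ is blocking.
\end{lemma}
\begin{proof}
Write $w=(w_x,w_X)$, and put $\tau\doteq2/\eta$. Note that $(x,X)\in\eta\,O_{ij}(b)$ if and only if
\begin{equation}\label{eq:wedge}
 (x,X)>0,\qquad x_i<\eta b,\qquad X_{ij}>bx_j .
\end{equation}
For each $\alpha\in\cE_0\cup V_0$, we define a compact set $\Omega_\alpha$ and a point $\xi^\alpha$. For a suitable edge $(i,j)$ and scalar $b$, the point $(x,X)=\varphi(\xi^\alpha)+\tau w$ will satisfy \eqref{eq:wedge} for all $w\in\Omega_\alpha$.

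\textbf{Edges.} For $\alpha=\{i,j\}$, let $\Omega_\alpha\doteq\{w:w_x=0,\ w_{ij}=\norm w_\infty=1\}$ and $b\doteq\tau$. Let $\xi^\alpha$ have entries $1$ at $i$ and $j$, and $\tau+1$ elsewhere. Then $x=\xi^\alpha$ and $X_{ij}=1+\tau$, and every other entry of $X$ is at least $(\tau+1)-\tau=1$. Since $\eta b=2$, condition \eqref{eq:wedge} holds.

\textbf{Vertices.} For $\alpha=j$, let $\Omega_\alpha\doteq\{w:w_X=0,\ -w_j=\norm w_\infty=1\}$. Choose a neighbor $i$ of $j$, and put $b\doteq\tau(\tau+1)$ and $\xi^\alpha\doteq(\tau+1)\mathbf 1$. Then $x_j=1$, all entries of $x$ lie in $[1,2\tau+1]$, and all entries of $X$ equal $(\tau+1)^2$. Since $\eta b=2\tau+2$, condition \eqref{eq:wedge} holds.

By Lemma~\ref{lem:simplex}, there is a monotone set $T_\alpha$ such that
\[
 U_\alpha\doteq\{w:\varphi(\xi^\alpha)+tw\in\eta\inter(B(T_\alpha))\text{ for some }t\in\bR\}
\]
contains $\Omega_\alpha$. The set $U_\alpha$ is open and invariant under multiplication by nonzero scalars. For $R>0$, define the linear map
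\begin{equation}\label{eq:sigma}
 \sigma_R(x,X)\doteq(Rx,R^2X),\qquad\text{so that}\quad\sigma_R\varphi(x)=\varphi(Rx).
\end{equation}
If $w\in\sigma_RU_\alpha$, then $\cV_0+\bR w$ meets $\eta\inter(B(RT_\alpha))$. We now choose scalars $R_\alpha$ such that $T^*\doteq\bigcup_\alpha R_\alpha T_\alpha$ is a stack and the sets $\sigma_{R_\alpha}U_\alpha$ cover all nonzero vectors.

First choose the scalars for the edges, subject only to the stack condition. The map $\sigma_R$ acts as a scalar on $\{w_x=0\}$. Hence the open sets $\sigma_{R_\alpha}U_\alpha$, $\alpha\in\cE_0$, cover the compact set $\{w_x=0,\ \norm{w_X}_\infty=1\}$. For some $\delta>0$, they therefore cover all $w\ne0$ with $\norm{w_x}_\infty\le\delta\norm{w_X}_\infty$.

Every other $w\neq0$ can be scaled so that $-w_j=\norm{w_x}_\infty=1$ for some $j$, and then $\norm{w_X}_\infty\le1/\delta$. The vector $R\sigma_R^{-1}w=(w_x,w_X/R)$ is within $\ell_\infty$-distance $1/(R\delta)$ of $\Omega_j$. Since $U_j$ is an open neighborhood of this compact set, $w\in\sigma_RU_j$ whenever $R$ exceeds a threshold independent of $w$. Choose the scalars for the vertices one after another, above these thresholds and large enough for the stack condition.

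It follows that $\eta\inter(B(T^*))$ is blocking, and Lemma~\ref{lem:compact} provides $D$.
\end{proof}

\begin{theorem}[Uncovered case]\label{thm:uncovered}
Assume that $p\le d_0$. For every $k\ge0$ and $\varepsilon>0$, there is a polytope $P$ with
\[
 \val(P)=1,\qquad\val(P\cap\cS)=0,\qquad\val(\cL_p^k(P))\ge1-\varepsilon .
\]
Moreover, $\val(\cL_p^{k'}(P))>0$ for every $k'$, so $P$ has infinite rank.
\end{theorem}
\begin{proof}
Choose $\eta\in(0,1)$ with $(1-\eta)^k\ge1-\varepsilon$. Take $T^*$ and $D$ from Lemma~\ref{lem:block}, and put $B^*\doteq B(T^*)$. For large $R$, the set $T\doteq\bigcup_{l=0}^{k+1}R^lT^*$ is a stack. Since $\sigma_R^{-1}\to0$ as $R\to\infty$, we may also assume that $D-\frac{1-\eta}{\eta}\sigma_R^{-1}y\subseteq\inter(B^*)$ for all $y\in B^*\cup\eta D$. Applying $\eta\sigma_R$ gives
\begin{equation}\label{eq:step}
 \eta\sigma_RD\subseteq(1-\eta)y+\eta\inter(\sigma_RB^*)
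 \qquad\text{for all }y\in B^*\cup\eta D .
\end{equation}
Put $B\doteq B(T)$, which contains $\sigma_R^lB^*$ for $0\le l\le k+1$. Define
\[
 G_l\doteq\eta\sigma_R^{l+1}D\quad(0\le l\le k),\qquad
 P\doteq\conv\bigl((B\times\{0\})\cup(G_0\times\{1\})\bigr).
\]
Each $G_l$ is blocking, because $\sigma_R$ is linear and invertible and preserves $\cV_0$. Applying $\sigma_R^l$ to \eqref{eq:step} with $y\in B^*$ shows that $G_l\subseteq\inter(B)$. Applying $\sigma_R^{l+1}$ to \eqref{eq:step} with $y\in\eta D$ shows that
\[
 G_{l+1}\subseteq(1-\eta)y+\eta B\qquad\text{for all }y\in G_l,\ 0\le l<k .
\]
Lemma~\ref{lem:protect} with $\gamma=1-\eta$ now gives $G_l\times\{(1-\eta)^l\}\subseteq\cL_p^l(P)$ by induction on $l$. This proves the bound after $k$ rounds.

If $(y,h)\in P$ and $h>0$, then $y\in\inter(B)$, so $y\notin\cV$ by Lemma~\ref{lem:free}. Thus $\val(P\cap\cS)=0$. Finally, $\inter(B)$ contains the blocking set $G_0$, so Lemma~\ref{lem:criterion} applies.
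\end{proof}

\begin{remark}[Standard cuts do not help]
The projection of this polytope onto the $(x,X)$-space is $B$, which is spanned by projections of feasible points. Hence $P$ already satisfies every valid linear inequality that does not involve $h$. This includes the McCormick and triangle inequalities and those implied by Shor's relaxation.
\end{remark}

\section{Squares and Finite Rank}\label{sec:squares}

\subsection{Sequential Convexification}

We call a set \emph{facial} if each of its points satisfies the following two conditions for all $i\in W$:
\begin{equation}\label{eq:facial}
 X_{ii}\ge x_i^2,\qquad
 X_{ii}=x_i^2\ \Longrightarrow\ X_{ij}=x_ix_j\ \text{ for all }\{i,j\}\in\cE .
\end{equation}
For dense patterns, Shor's relaxation provides \eqref{eq:facial}. For sparse patterns, one round does so, even if $x_j$ is not squared.

\begin{lemma}\label{lem:facial}
If $P$ is compact and convex and $p\ge3$, then $\cL_p(P)$ is facial.
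\end{lemma}
\begin{proof}
Fix $i\in W$ and $t\in\bR$. The row $X_{ii}-2tx_i+t^2$ is nonnegative on $\cS$, hence on $\cL_p(P)$. Let $\{i,j\}\in\cE$ with $j\ne i$, and suppose that $|x_j|\le M$ on $P$. Consider
\[
 \cA(y,h)\doteq(X_{ii}-2tx_i+t^2,\ X_{ij}-tx_j,\ x_j).
\]
Every $a\in\cA(\cS)$ satisfies $a_1\ge0$ and $a_2^2=a_1a_3^2$, and every $a\in\cA(P)$ satisfies $|a_3|\le M$. The intersection therefore lies in the closed convex set $\{a:a_2^2\le M^2a_1\}$. At a point of $\cL_p(P)$, the choice $t=x_i$ gives $X_{ii}\ge x_i^2$ and $(X_{ij}-x_ix_j)^2\le M^2(X_{ii}-x_i^2)$.
\end{proof}

The rest of the upper bound is the sequential convexification argument of \cite{Balas,SBL}, applied to $p-2$ squares at a time.

\begin{theorem}[Finite case]\label{thm:upper}
Assume that $p>\max\{2,d_0\}$. Every compact convex set $P$ has rank at most $\lceil s/(p-2)\rceil+2$. The bound decreases by one if $d_0=0$, and independently by one if $P$ is facial.
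\end{theorem}
\begin{proof}
Let $P'\doteq P$ if $P$ is facial, and $P'\doteq\cL_p(P)$ otherwise. Let $Z_0$ be the set of points of $P'$ with $X_{ij}=x_ix_j$ for all $\{i,j\}\in\cE_0$. If $d_0=0$, then $Z_0=P'$. Otherwise, \eqref{eq:extra-row} for the projection onto the $d_0$ coordinates in $V_0\cup\cE_0$ gives $\cL_p(P')\subseteq\conv(Z_0)$.

Partition $W$ into sets $W_1,\dots,W_\rho$ of size at most $p-2$. Define
\[
 \psi_l\doteq\sum_{i\in W_l}(X_{ii}-x_i^2),\qquad Z_l\doteq Z_{l-1}\cap\{\psi_l=0\}.
\]
The sets $Z_l$ are compact, and $\psi_l$ is concave and nonnegative on $P'$. Hence, if $\psi_l$ vanishes at a convex combination of points of $Z_{l-1}$, it vanishes at each point that has positive weight. This shows that $\conv(Z_{l-1})\cap\{\psi_l=0\}\subseteq\conv(Z_l)$.

The map $\cA\doteq((x_i)_{i\in W_l},\sum_{i\in W_l}X_{ii})$ has at most $p-1$ rows, and $\cA(z)\in\cA(\cS)$ if and only if $\psi_l(z)=0$. By \eqref{eq:extra-row}, $\cL_p(\conv(Z_{l-1}))\subseteq\conv(Z_l)$. Finally, \eqref{eq:facial} gives $Z_\rho=P\cap\cS$. The theorem follows from the monotonicity of $\cL_p$.
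\end{proof}

\subsection{A Matching Lower Bound}

The maps used above force the matrix $X-xx^\top$ to vanish in $p-2$ directions. The next lemma says that no other choice of rows can force more, and it does so with a constant independent of the rows. We write $\lambda_j(\Sigma)$ for the $j$-th largest eigenvalue of $\Sigma$. The proof is in Appendix~\ref{app:range}.

\begin{lemma}[Preimages of large rank]\label{lem:range}
For all integers $1\le q\le r$, there is $\omega\in(0,1]$ with the following property. For any quadratic functions $f_1,\dots,f_q$ on $\bR^r$ with symmetric quadratic parts $\Theta_1,\dots,\Theta_q$, there are $\mu,\xi\in\bR^r$ and a symmetric matrix $\Gamma$ such that
\[
 \norm\mu,\norm\xi\le2,\qquad0\preceq\Gamma\preceq I,\qquad\lambda_{r-q+1}(\Gamma)\ge\omega,
\]
and $f_i(\mu)+\langle\Theta_i,\Gamma\rangle=f_i(\xi)$ for $i=1,\dots,q$.
\end{lemma}

\begin{theorem}[Squared case]\label{thm:squares}
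Assume that $p\ge2$, $k\ge0$, and $k(p-2)<s$. For every $\varepsilon>0$, there is a compact convex set $P\subseteq\conv(\cV)\times[0,1]$ with
\[
 \val(P)=1,\qquad\val(P\cap\cS)=0,\qquad\val(\cL_p^k(P))\ge1-\varepsilon .
\]
There is also a polytope $\widehat P\supseteq P$ with $\val(\widehat P)=1$ and $\val(\widehat P\cap\cS)\le\varepsilon$.
\end{theorem}
\begin{proof}
Set all variables outside $W$ to zero. For $x\in\bR^W$ and a symmetric $s\times s$ matrix $\Sigma$, both padded with zeros, put $Y(x,\Sigma)\doteq(x,(xx^\top+\Sigma)_{\cE})$. Choose $\eta\in(0,1)$ with $(1-\eta)^k\ge1-\varepsilon$, and choose $\omega$ valid in Lemma~\ref{lem:range} for all $q\le r\le s$. For $0\le l\le k$, let $j_l\doteq1+l(p-2)\le s$ and $\delta_l\doteq(\eta\omega/5)^{k-l}$, and define the compact set
\[
 G_l\doteq\{Y(x,\Sigma):\norm x\le2(k-l),\ 0\preceq\Sigma\preceq I,\ \lambda_{j_l}(\Sigma)\ge\delta_l\}.
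\]
It contains $Y(0,I)$. Let $T\subseteq\bR^W$ be the closed ball of radius $2k+2/\eta+\sqrt{s/\eta}$ about the origin, and put $B\doteq B(T)$. For $\Sigma\succeq0$, the point $Y(x,\Sigma)$ is the average of the $2s$ points $\varphi(x\pm\sqrt s\,\Sigma^{1/2}e_i)$. Therefore
\begin{equation}\label{eq:inB}
 Y(x,\Sigma)\in B\quad\text{whenever}\quad\norm x\le2k+2/\eta\ \text{ and }\ 0\preceq\Sigma\preceq I/\eta .
\end{equation}
In particular, $G_l\subseteq B$. Put $P\doteq\conv((B\times\{0\})\cup(G_0\times\{1\}))$. The concave function $\sum_{i\in W}(X_{ii}-x_i^2)$ is nonnegative on $B$ and at least $\delta_0$ on $G_0$. It is thus at least $\delta_0h$ on $P$, which gives $\val(P\cap\cS)=0$.

We next verify \eqref{eq:protect} for $G=G_l$, $G'=G_{l+1}$, and $\gamma=1-\eta$, where $l<k$. Put $q\doteq p-1$ and $r\doteq j_{l+1}$, so that $r-q+1=j_l$. Let $Y(x,\Sigma)\in G_{l+1}$, and let $\cN$ be the kernel of a linear map $A:\bR^d\to\bR^q$. There is an $s\times r$ matrix $E$ with orthonormal columns such that $\Sigma\succeq\delta_{l+1}EE^\top$. Put $\kappa\doteq(\eta\delta_{l+1}/5)^{1/2}\le1$. Apply Lemma~\ref{lem:range} to the quadratic map $z\mapsto A\varphi(x+\kappa Ez)$, and set
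\[
 u\doteq\kappa E\mu,\qquad\Sigma'\doteq\kappa^2E\Gamma E^\top,\qquad y\doteq Y(x+u,\Sigma').
\]
The equations in the lemma state that $Ay=A\varphi(x+\kappa E\xi)$, so $y\in\cV+\cN$. Moreover, $\norm u\le2$, $0\preceq\Sigma'\preceq I$, and $\lambda_{j_l}(\Sigma')\ge\kappa^2\omega=\delta_l$, so $y\in G_l$.

Define $x''\doteq x-\frac{1-\eta}{\eta}u$, and define $\Sigma''$ by
\[
 \eta\Sigma''=\Sigma-(1-\eta)\Sigma'-\tfrac{1-\eta}{\eta}\,uu^\top .
\]
Expanding the outer products gives $Y(x,\Sigma)=(1-\eta)y+\eta Y(x'',\Sigma'')$. Since $\Sigma'\preceq\kappa^2EE^\top$ and $uu^\top\preceq4\kappa^2EE^\top$, we have
\[
 I\succeq\eta\Sigma''\succeq(\delta_{l+1}-5\kappa^2/\eta)EE^\top=0 .
\]
Thus $Y(x'',\Sigma'')\in B$ by \eqref{eq:inB}, and \eqref{eq:protect} holds. By induction, Lemma~\ref{lem:protect} gives $G_k\times\{(1-\eta)^k\}\subseteq\cL_p^k(P)$.

For the last statement, write $P$ as the intersection of a decreasing sequence of polytopes $P_t\subseteq\bR^d\times[0,1]$. The compact sets $P_t\cap\cS\cap\{h\ge\varepsilon\}$ decrease to the empty set, so one of them is empty. Take the corresponding $P_t$ as $\widehat P$.
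\end{proof}

\section{Summary of the Classification}\label{sec:summary}

\begin{theorem}[Worst-case rank]\label{thm:main}
Let $\cE\ne\varnothing$ and $p\ge1$, and define $\rho$ by \eqref{eq:rho}.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every integer $0\le k<\rho$ and every $\varepsilon>0$, there is a polytope $P$ with $\val(P)=1$, $0\le\val(P\cap\cS)\le\varepsilon$, and $\val(\cL_p^k(P))\ge1-\varepsilon$. If $p\le d_0$, it can be chosen with optimal value zero and infinite rank.
\item If $\rho<\infty$, every compact convex set has rank at most $\rho+2$.
\item If $p\ge3$ and both factors of every product are squared, the largest rank of a compact convex subset of Shor's relaxation is exactly $\lceil s/(p-2)\rceil$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $p\le d_0$, part (i) is Theorem~\ref{thm:uncovered}. For $p>\max\{2,d_0\}$, the condition $k<\rho$ means $k(p-2)<s$, and we take the polytope $\widehat P$ of Theorem~\ref{thm:squares}. In the remaining case, $d_0<p\le2$. Then $\cE_0=\varnothing$, so $s\ge1$, and Theorem~\ref{thm:squares} with two rows applies to every $k$. Part (ii) is Theorem~\ref{thm:upper}.

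In part (iii), $d_0=0$. Shor's relaxation requires $X$ to have a completion $\widehat X\succeq xx^\top$. This implies $X_{ii}\ge x_i^2$ and $(X_{ij}-x_ix_j)^2\le(X_{ii}-x_i^2)(X_{jj}-x_j^2)$, so the relaxation is facial. Theorem~\ref{thm:upper} gives the upper bound. The relaxation contains $\conv(\cV)\times\bR$, so Theorem~\ref{thm:squares} gives the lower bound.
\end{proof}

We finally determine how many squares three rows require. Let $C\subseteq\{1,\dots,n\}\setminus W$. The \emph{$C$-extension} of a polytope $P$ adds a variable $X_{ii}$ for each $i\in C$, with bounds $0\le X_{ii}\le\max_Px_i^2$, and adds these squares to the pattern.

\begin{corollary}[Squares needed for three rows]\label{cor:cover}
For $p=3$, the $C$-extension of every polytope has finite rank if and only if $C$ is a vertex cover of $(V_0,\cE_0)$. In that case, the rank is at most $s+|C|+1$.
\end{corollary}
\begin{proof}
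If $C$ is a vertex cover, the extended pattern has no uncovered product, and Theorem~\ref{thm:upper} applies. Otherwise, the extended pattern has $d_0\ge3$. The polytope of Theorem~\ref{thm:uncovered} for this pattern satisfies $x_i=X_{ii}=0$ for all $i\in C$. It is therefore the $C$-extension of a polytope for $\cE$, and it has infinite rank.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined, up to two rounds, the worst-case rank of project-then-lift cuts from joint ranges for every sparsity pattern and every number of rows. With uncovered products, better base inequalities, more mixed terms, and exact hull computations cannot give finite convergence on all instances while $p\le d_0$. Nor can they guarantee a fixed fraction of the gap within a bounded number of rounds. Adding the squares of a vertex cover removes this obstruction and lowers the required number of rows from $d_0+1$ to three. This suggests adding such squares before searching for base inequalities.

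Three questions remain. The finite bounds use the exact image $\cA(P)$, and we do not know whether they hold for the simplicial cones used in \cite{XP}. The instances on which almost no gap is closed depend on $k$ and $\varepsilon$, and we have not determined the best bound in terms of encoding length. Finally, outside the setting of Theorem~\ref{thm:main}(iii), we have not located the worst-case rank within $\{\rho,\rho+1,\rho+2\}$ in general.

\appendix

\section{Joint Range of Several Quadratic Functions}\label{app:range}

We prove Lemma~\ref{lem:range}. Write $F\doteq(f_1,\dots,f_q)$, let $F'(x)$ be its $q\times r$ Jacobian, and put $\Theta(\Gamma)\doteq(\langle\Theta_i,\Gamma\rangle)_{i=1}^q$. The required equation is $F(\xi)-F(\mu)=\Theta(\Gamma)$.

Norms on a finite-dimensional space are equivalent. Hence there is $C\ge1$, depending only on $q$ and $r$, such that every polynomial $J$ on $\bR^r$ of degree at most $q$ satisfies
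\begin{equation}\label{eq:markov}
 \max_{\norm x\le2}\norm{\nabla J(x)}\le C\max_{\norm x\le1}|J(x)| .
\end{equation}
Put $L\doteq C(1+r^2)$ and $\omega\doteq1/(qL)$. The admissible triples $(\mu,\xi,\Gamma)$ form a compact set, so the maps $F$ for which the conclusion holds form a closed set. Since $q\le r$, the maps for which $F'(0)$ has rank $q$ are dense. It suffices to treat these.

\subsection{Step 1: Normalization by a Largest Minor}

We normalize $F$ by maximizing a determinant, as in the construction of an Auerbach basis. For an $r\times q$ matrix $U$ with orthonormal columns, let $J_U(x)\doteq\det(F'(x)U)$. This is a polynomial of degree at most $q$. Choose such a matrix $U$ and a point $c$ with $\norm c\le1$ that together maximize $|J_U(c)|$. The maximum is positive. Replacing $F$ by $(F'(c)U)^{-1}F$ does not affect the conclusion, so we may assume that
\begin{equation}\label{eq:normal}
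 F'(c)U=I,\qquad|J_{\widetilde U}(x)|\le1
\end{equation}
for all $\norm x\le1$ and all $\widetilde U$ with orthonormal columns.

\subsection{Step 2: Directions Orthogonal to the Chosen Columns}

Let $v$ be a unit vector orthogonal to the columns $u_1,\dots,u_q$ of $U$. If $u_i$ is replaced by $u_i\cos\alpha+v\sin\alpha$, the determinant at $c$ becomes $\cos\alpha+(F'(c)v)_i\sin\alpha$. This is at most one for every $\alpha$, so $F'(c)v=0$.

Now let $\widetilde U$ arise from $U$ by replacing $u_i$ with $v$. The $i$-th column of $F'(c+tv)\widetilde U$ equals $2t\,\Theta(vv^\top)$, and column $l\ne i$ equals $e_l+O(t)$. Therefore
\[
 J_{\widetilde U}(c+tv)=2t\,v^\top\Theta_iv+O(t^2).
\]
By \eqref{eq:markov} and \eqref{eq:normal}, $|v^\top\Theta_iv|\le C/2$ for every $i$. Summing over an orthonormal basis of the orthogonal complement of the columns of $U$ gives
\begin{equation}\label{eq:complement}
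 \norm{\Theta(I-UU^\top)}\le\sqrt q\,(r-q)\,C/2\le Cr^2 .
\end{equation}

\subsection{Step 3: One Further Direction}

We claim that some $q\times q$ matrix $S\succeq0$ of trace one satisfies
\begin{equation}\label{eq:further}
 \norm{\Theta(USU^\top)}\le C .
\end{equation}
Otherwise, the compact convex set of all such vectors $\Theta(USU^\top)$ misses the closed ball of radius $C$. By separation, there is a unit vector $\nu\in\bR^q$ with
\[
 H\doteq U^\top\Bigl(\sum_i\nu_i\Theta_i\Bigr)U\succ CI .
\]
Put $z\doteq-\frac12H^{-1}\nu$, so that $\norm z\le1/(2C)$. Then
\[
 \bigl(F'(c+Uz)U\bigr)^\top\nu=\nu+2Hz=0,
\]
and hence $J_U(c+Uz)=0$. However, $J_U(c)=1$, and \eqref{eq:markov} gives $|J_U(c+Uz)-J_U(c)|\le C\norm z\le\frac12$. This contradiction proves the claim.

\subsection{Step 4: Construction of the Two Points}

Define
\[
 \Gamma\doteq\frac1L\bigl(USU^\top+I-UU^\top\bigr).
\]
Then $0\preceq\Gamma\preceq I$. The eigenvalues of $L\Gamma$ are those of $S$ together with $r-q$ ones. Since $\lambda_1(S)\ge1/q$, we have $\lambda_{r-q+1}(\Gamma)\ge\omega$. By \eqref{eq:complement} and \eqref{eq:further}, the vector $u\doteq U\Theta(\Gamma)$ has norm at most one. Put $\xi\doteq c+u/2$ and $\mu\doteq c-u/2$, both of norm at most two. Because $F$ is quadratic,
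\[
 F(\xi)-F(\mu)=F'(c)u=\Theta(\Gamma).
\]
This proves Lemma~\ref{lem:range}.\qed

\end{document}
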